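\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\Pn}{\widehat{\mathrm{P}}_n}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\chif}{\chi_f^{(d)}}
\newcommand{\thd}{\vartheta^{(d)}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Limits of online-to-PAC bounds under graph-mixing:\\ the chromatic number versus the Lov\'asz number}
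\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ab\'el\`es, Clerico and Neu study generalization for graph-mixing data through a concentration inequality and a regret bound for sheltered online learners. Both scale with a fractional chromatic number $\chi_f$, and it was left open whether a finer graph parameter can be used. If distant samples are exactly uncorrelated, the variance is governed by the smaller Lov\'asz number $\vartheta$. We determine how much of this gain survives in their framework. For concentration, we show that the worst-case expected deviation under a mixing coefficient $\phi$ is of order $\min\{\phi+\sqrt{\chi_f/n},\,\sqrt{\phi}+\sqrt{\vartheta/n}\}$. For regret, we show that $\chi_f$ cannot be replaced by $\chi_f^{1-a}\vartheta^{a}$ for any $a>0$, even with two hypotheses and the best ordering of the data. In particular, there are graphs on which every finite class generalizes at rate $\exp(-\Omega(\sqrt{\log n}))$, while every sheltered learner has linear worst-case regret.
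\end{abstract}

\section{INTRODUCTION}

Consider a survey run on a social network. Friends tend to give similar answers, while respondents who are many links apart have almost no influence on each other. To attach an error bar to the survey, or to a predictor trained on it, one needs to know how many independent responses it is worth. This paper asks which properties of the network can certify that number, and whether online learning can deliver the certificate.

\citet{acn} model such data as \emph{graph-mixing processes}. Given all samples at graph distance at least $d$, the conditional mean of each centered sample is at most $\phi_d$. Following the online-to-PAC method of \citet{ln}, they split the generalization error into a fluctuation term and the regret of a \emph{sheltered} learner, who may only use outcomes from distant vertices. Their two tools are a concentration inequality of order $\phi_d+\sqrt{\chi_f/n}$ and a regret bound of order $\sqrt{n\chi_f}$, where $\chi_f$ is the fractional chromatic number of a power of the graph. They leave open whether a finer parameter could take the place of $\chi_f$.

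There is a natural candidate. When $\phi_d=0$, the largest factor by which dependence can inflate the variance of a sum is exactly a Lov\'asz number $\vartheta$ \citep{lovasz}. It is at most $\chi_f$, it can be far smaller, and it can be computed by semidefinite programming. One might therefore hope to substitute it for $\chi_f$ in both tools.

We determine to what extent this is possible. In the concentration inequality, $\vartheta$ can replace $\chi_f$ at constant confidence, provided that $\sqrt{\phi_d}$ replaces $\phi_d$. The better of the old and the new bound is then optimal up to an absolute constant, for all values of $\phi_d$, $\chi_f/n$ and $\vartheta/n$ (Theorem~\ref{thm:conc}). In the regret bound, not even a small power of $\vartheta/\chi_f$ can be gained (Theorem~\ref{thm:regret} and Corollary~\ref{cor:power}). As a result, the reduction to sheltered learning can lose a polynomial factor on a class of two hypotheses.

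Both lower bounds come from random signs whose sum is often large and positive, although each vertex, having seen all distant signs, expects its own sign to be non-positive on average. A small set of negative vertices is over-represented among those that the positive vertices see. The positive vertices then mistake a good configuration for a bad one. This is a version of the \emph{majority illusion} of \citet{lerman}. The difficulty is to make the illusion undetectable while keeping $\vartheta$ small.

Chromatic concentration bounds go back to \citet{janson}. They were given a PAC-Bayesian form by \citet{ralaivola} and extended to approximate independence by \citet{lampert}. On the online side, \citet{weinberger} showed that running separate learners on independent subsequences is optimal under a fixed delay. \citet{rakhlin} showed that, with full feedback, regret inequalities are equivalent to martingale tail bounds. Sheltered learning is closely related to the cooperative model of \citet{cbcm}, and is an instance of the temporal feedback graphs of \citet{gatmiry}.

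The closest work is that of \citet{lili}. They construct feedback graphs whose two-expert regret is at least $n/24$ in one ordering and $O(n/(\log n)^{1/4})$ in the reverse one. They also show that the regret of any ordering bounds the fluctuations of signs that are uncorrelated along visible pairs (their Proposition~5). Their graphs thus separate the regret of one ordering from these fluctuations by a factor of order $(\log n)^{1/4}$. This does not obstruct the online-to-PAC reduction, where the analyst chooses the ordering. Our separation holds for all orderings at once. Its size is $\exp(\Omega(\sqrt{\log n}))$ when the regret is linear, and polynomial in general. A square-root error term related to ours appears in their inequality~(6), with a regret in place of $\vartheta$, and the random layer in our first construction plays the role of their hidden site.

We also borrow three tools. Our second construction uses the rank-one form of the short code graph \citep{shortcode,bks}. We sparsify it in the manner of \citet{alonroichman}. Finally, we control a sparse random graph through Grothendieck's inequality, as in \citet{guedon}.

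\section{THE GENERALIZATION PROBLEM}

Let $G$ be a graph with vertex set $V$ of size $n$, and let $(Z_v)_{v\in V}$ be data with a common marginal $\mu$. Fix a hypothesis class $\W$ and a loss $\ell$ with values in $[0,1]$. The population and empirical losses are $\Ell(w)=\E_\mu\ell(w,Z)$ and $\widehat\Ell_n(w)=\frac1n\sum_v\ell(w,Z_v)$. Both extend linearly to distributions on $\W$, such as the output $\Pn$ of a learning algorithm. We write $\le_\delta$ for an inequality that holds with probability at least $1-\delta$. We also write $x_+=\max\{x,0\}$, and $\bX$ for the average of the coordinates of a vector $X$.

For $d\ge1$, the \emph{sight graph} $\Gamma_d$ joins two vertices when their distance in $G$ is at least $d$. Every graph is the sight graph $\Gamma_2$ of its complement. The fractional $d$-chromatic number $\chif$ is the least total weight of a non-negatively weighted family of cliques of $\Gamma_d$ that gives each vertex weight one.

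\begin{definition}[\citealp{acn}]
Let $\phi=(\phi_d)_{d\ge1}$ be non-negative and non-increasing. Centered random variables $(X_v)_{v\in V}$ form a $(G,\phi)$-\emph{mixing process} if $\E[X_v\mid\F_{v,d}]\le\phi_d$ for all $v$ and $d$, where $\F_{v,d}$ is generated by the variables at the neighbors of $v$ in $\Gamma_d$.
\end{definition}

We call the process \emph{normalized} if the $X_v$ share one law, supported in an interval of length one.

\begin{assumption}\label{ass}
For every $w\in\W$, the variables $X_v(w)=\Ell(w)-\ell(w,Z_v)$ form a $(G,\phi)$-mixing process.
\end{assumption}

These processes are normalized, and $\bX(w)$ is the generalization error of $w$. Conversely, every normalized process arises in this way from a single hypothesis. Proposition~1 of \citet{acn} states that a normalized process satisfies $\Pp(\bX>\phi_d+t)\le\exp(-2nt^2/\chif)$ for all $t>0$. Integrating gives
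\begin{equation}\label{eq:acn}
\E(\bX-\phi_d)_+\le\sqrt{\chif/n}\,.
\end{equation}

\subsection{Online-to-PAC reduction}

An online player visits the vertices in a fixed order. At $v$, the player picks a distribution $\pi_v$ on $\W$ and gains $\langle\pi_v,X_v\rangle$, the average of $X_v(w)$ under $\pi_v$. A strategy $\Pi$ is \emph{$d$-sheltered} if $\pi_v$ depends only on outcomes at earlier neighbors of $v$ in $\Gamma_d$. Write $M_\Pi$ for the total gain, and $\Reg_\Pi(P)=\sum_v\langle P-\pi_v,X_v\rangle$ for the regret against $P$. Then
\begin{equation}\label{eq:dec}
\Ell(\Pn)-\widehat\Ell_n(\Pn)=\frac{\Reg_\Pi(\Pn)+M_\Pi}{n}\,.
\end{equation}
The reduction bounds the regret in the worst case over outcomes, and $M_\Pi$ in probability.

We need only the smallest instance of this game. Let $\W=\{0,1\}$, let $\mu$ be uniform on $\{\pm1\}$, and set $\ell(0,z)=1/2$ and $\ell(1,z)=(1-z)/2$. Then $X_v(0)=0$ and $X_v(1)=Z_v/2$. The best worst-case regret is
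\begin{equation}\label{eq:minimax}
\Reg^{(d)}(G)=\inf_{\Pi}\ \max_{z\in\{\pm1\}^V}\ \frac12\bigg[\Big(\sum_vz_v\Big)_+-\sum_v\pi_v(1)\,z_v\bigg],
\end{equation}
where the infimum is over \emph{all orderings} and all $d$-sheltered strategies. By linearity, randomization does not lower the expected regret. Proposition~2 of \citet{acn}, applied to exponential weights, gives $\Reg^{(d)}(G)=O\big((n\chif)^{1/2}\big)$.

\section{TECHNICAL TOOLS}

This section states one upper bound and two constructions. The three propositions are proved in Appendix~\ref{app}.

\subsection{The Lov\'asz number}

\begin{definition}\label{def:theta}
The \emph{Lov\'asz number} $\vartheta(\Gamma)$ is the maximum of $\|\sum_vz_v\|^2$ over families of Euclidean vectors with $\sum_v\|z_v\|^2=1$ and $z_u\perp z_v$ for every edge $\{u,v\}$ of $\Gamma$. We set $\thd=\vartheta(\Gamma_d)$.
\end{definition}

Adding edges or deleting vertices cannot increase $\vartheta$. We use two facts from \citet[Theorems 3, 4 and 10]{lovasz}. First, $\thd\le\chif$. Second, $\vartheta(\Gamma)$ is the minimum of the largest eigenvalue of a symmetric matrix whose entries equal one on the diagonal and on the non-edges of $\Gamma$.

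If $\phi_d=0$, the variables of a mixing process are orthogonal along the edges of $\Gamma_d$. Definition~\ref{def:theta} then reads $\mathrm{Var}(\sum_vX_v)\le\thd\sum_v\mathrm{Var}(X_v)$, with equality for a suitable Gaussian vector.

\subsection{Concentration of $(G,\phi)$-mixing processes}

The next result extends this variance bound to positive mixing coefficients.

\begin{proposition}\label{prop:upper}
For every graph $G$, every normalized $(G,\phi)$-mixing process and every $d$,
\[
\big(\E\bX^2\big)^{1/2}\le\varepsilon_d:=\sqrt{\phi_d}+\sqrt{\frac{\thd}{4n}}\,.
\]
If moreover $|\E[X_v\mid\F_{v,d}]|\le\phi_d$ for all $v$, then $\sqrt{\phi_d}$ can be replaced by $\phi_d$.
\end{proposition}

\subsection{Unfavorable processes}

Let $N(v)$ denote the neighborhood of $v$ in a graph $\Gamma$.

\begin{definition}
A random vector $Y\in\{\pm1\}^V$ is \emph{unfavorable} on $\Gamma$ if $\E[Y_v\mid Y_{N(v)}]\le0$ for every $v$.
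\end{definition}

Such a process gives lower bounds for both regret and concentration.

\begin{lemma}\label{lem:unf}
Let $Y$ be unfavorable on $\Gamma$, and let $G$ be the complement of $\Gamma$.
\begin{itemize}
\item[(a)] For every $d\ge2$, we have $\Reg^{(d)}(G)\ge\frac n2\,\E\bY_+$.
\item[(b)] If all the $Y_v$ have the same mean $-2\varphi$, then $X_v=Y_v/2+\varphi$ is a normalized $(G,\phi)$-mixing process with $\phi_1=1$ and $\phi_d=\varphi$ for $d\ge2$. It satisfies $\E(\bX-\phi_2)_+=\frac12\E\bY_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $z=Y$ in \eqref{eq:minimax}. In any ordering, $\pi_v(1)$ is a non-negative function of $Y_{N(v)}$, so $\E[\pi_v(1)Y_v]\le0$. This proves (a). For (b), we have $X_v\le1$ and $\E[X_v\mid\F_{v,2}]\le\varphi$. The tower property handles $d>2$.
\end{proof}

Part (a) also covers a player who sees distant vertices from the future.

In our first construction, the mean of the process is only of the order of the square of its fluctuations.

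\begin{proposition}\label{prop:blocks}
Let $s\ge10^5$ be odd, and let $\eta>0$. There is a graph $\Gamma$, of some order $n$, that has a partition into at most $2n/s$ cliques and satisfies $\vartheta(\Gamma)\le\eta n$. It carries an unfavorable process $Y$ whose coordinates have a common mean in $[-36/s,0]$, with
\[
\E\bY_+\ge\frac1{5\sqrt s}\,.
\]
\end{proposition}

The order of this graph is enormous compared with $1/\eta$. The second construction is much smaller, and this is what produces polynomial gaps.

\begin{proposition}\label{prop:short}
There is an absolute constant $c_0>0$ with the following property. Let $q\ge2$ be a power of two, and let $k\ge2$. There is a triangle-free graph $\Gamma$ of order $n_0=q^{k^2}$ that has a perfect matching and satisfies
\[
\vartheta(\Gamma)\le4n_0\sqrt{\log n_0}\;q^{-(k-1)/2}\,.
\]
It carries an unfavorable process $Y$ whose coordinates have a common mean, with $\E\bY_+\ge c_0/q^2$.
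\end{proposition}

\section{LIMITS OF THE BOUNDS UNDER GRAPH-MIXING}

We begin with concentration. For $\varphi\in[0,1]$ and $0<b\le a\le1$, let $U(\varphi,a,b)$ be the supremum of $\E|\bX|$ over all graphs $G$ of any order $n$, all $d$, and all normalized $(G,\phi)$-mixing processes such that
\[
\phi_d\le\varphi,\qquad\chif\le an,\qquad\thd\le bn\,.
\]

\begin{theorem}\label{thm:conc}
There is an absolute constant $c>0$ such that, for all such $\varphi$, $a$ and $b$,
\[
c\min\big\{\varphi+\sqrt a,\ \sqrt\varphi+\sqrt b\big\}\ \le\ U(\varphi,a,b)\ \le\ 2\min\big\{\varphi+\sqrt a,\ \sqrt\varphi+\sqrt b\big\}\,.
\]
\end{theorem}

\begin{proof}
Since $\E|\bX|=2\E\bX_+$, the upper bound follows from \eqref{eq:acn} and Proposition~\ref{prop:upper}. The minimum is at most $\varphi+\sqrt b+\sqrt{\min\{\varphi,a\}}$, so it suffices to attain each of these three terms up to a constant.

For the first two, take the edgeless graph of order $n=\lceil1/b\rceil$, which has $\chif=\thd=1$. If all the $X_v$ equal one fair draw from $\{\pm\varphi/2\}$, then $\E|\bX|=\varphi/2$. If they are independent fair draws from $\{\pm1/2\}$, then $\E|\bX|\ge(12n)^{-1/2}\ge\sqrt{b/24}$. Here we used that a sum $S_n$ of $n$ fair signs satisfies $\E|S_n|\ge(\E S_n^2)^{3/2}(\E S_n^4)^{-1/2}\ge\sqrt{n/3}$.

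For the third term, assume $\varphi>0$, and let $s$ be the least odd integer that is at least $10^5/\min\{\varphi,a\}$. Apply Proposition~\ref{prop:blocks} with $\eta=b$, and then Lemma~\ref{lem:unf}(b). The resulting process has $\phi_2\le18/s\le\varphi$, its graph has $\chi_f^{(2)}\le2n/s\le an$ and $\vartheta^{(2)}\le bn$, and $\E\bX_+\ge1/(10\sqrt s)$.
\end{proof}

In the last example, $\phi_2$ is of order $1/s$ and $\vartheta^{(2)}/n$ is as small as we like, yet the deviation is of order $1/\sqrt s$. This is not due to a rare value of $\bX$. Proposition~\ref{prop:upper} gives $\E\bX^2=O(1/s)$, so by the Paley--Zygmund inequality $\bX\ge1/(20\sqrt s)$ with constant probability. By the last sentence of Proposition~\ref{prop:upper}, no such example exists under a two-sided mixing condition. The square root is therefore the exact price of the one-sided definition.

Proposition~\ref{prop:upper} yields generalization bounds by standard arguments. See \citet{alquier} for a general treatment of moment-based PAC-Bayesian bounds.

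\begin{corollary}\label{cor:gen}
Under Assumption~\ref{ass}, fix $\delta\in(0,1)$, a prior $P$, and $d$ with $\varepsilon_d<1$. Uniformly over all algorithms,
\[
\Ell(\Pn)-\widehat\Ell_n(\Pn)\le_\delta\frac{\KL(\Pn|P)+\log(2/\delta)}{2\log(1/\varepsilon_d)}\,.
\]
If $\W$ is finite, then also $\Ell(\Pn)-\widehat\Ell_n(\Pn)\le_\delta\varepsilon_d\sqrt{|\W|/\delta}$.
\end{corollary}

\begin{proof}
Let $\lambda=2\log(1/\varepsilon_d)$. For $|x|\le1$ we have $e^{\lambda x}\le1+\lambda x+x^2e^\lambda$, so $\E e^{\lambda\bX(w)}\le2$ for each $w$. By Markov's inequality, $\langle P,e^{\lambda\bX}\rangle\le_\delta2/\delta$. The Donsker--Varadhan inequality gives the first claim. The second follows from Chebyshev's inequality and a union bound.
\end{proof}

We now show that sheltered regret admits no comparable improvement.

\begin{theorem}\label{thm:regret}
There is an absolute constant $c>0$ with the following property. Let $q\ge2$ be a power of two, let $k\ge2$, and let $T\ge1$ be odd. There is a graph $G$ of order $n=Tq^{k^2}$ with
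\[
\chi:=\chi_f^{(2)}=\tfrac12q^{k^2},\qquad\vartheta:=\vartheta^{(2)}\le8k\sqrt{\log q}\;q^{-(k-1)/2}\,\chi\,,
\]
such that
\[
\Reg^{(d)}(G)\ge\frac{c}{q^2}\sqrt{n\chi}\qquad\text{for every }d\ge2\,.
\]
Moreover, some normalized $(G,\phi)$-mixing process satisfies $\E(\bX-\phi_2)_+\ge cq^{-2}\sqrt{\chi/n}$.
\end{theorem}

\begin{proof}
Take $\Gamma$ and $Y$ from Proposition~\ref{prop:short}. Form $\Gamma'$ by replacing each vertex $v$ with a clique $\{v\}\times[T]$ and each edge with a complete bipartite graph. Let $G$ be the complement of $\Gamma'$.

Since $\Gamma$ is triangle-free, the cliques of $\Gamma'$ have at most $2T$ vertices. The perfect matching partitions $\Gamma'$ into cliques of this size, so $\chi=n_0/2$. If the vectors $z_{v,i}$ are feasible for $\Gamma'$ in Definition~\ref{def:theta}, then the vectors $z_v=\sum_iz_{v,i}$ are feasible for $\Gamma$. Hence $\vartheta\le\vartheta(\Gamma)$, which gives the stated bound.

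Given $Y$, draw independently for each $v$ a string $Y'_v\in\{\pm1\}^T$, uniformly among those with majority $Y_v$. Condition on the strings at the neighbors of $v$ in $\Gamma$. They carry the same information about $Y_v$ as $Y_{N(v)}$ does, so $Y_v=1$ has some conditional probability $p\le1/2$. A given value of $Y'_v$ then has probability $2^{1-T}p$ if its majority is positive, and $2^{1-T}(1-p)$ otherwise. This is non-increasing in each coordinate. Each coordinate therefore has non-positive mean given the others, and $Y'$ is unfavorable on $\Gamma'$.

By symmetry, $\E[Y'_{v,i}\mid Y]=Y_v\,\E|S_T|/T$. So the coordinates of $Y'$ have a common mean, and Jensen's inequality gives
\[
\E\,\overline{Y'}_+\ge\frac{\E\bY_+}{\sqrt{3T}}\ge\frac{c_0}{q^2\sqrt{3T}}\,.
\]
Since $\chi/n=1/(2T)$, both claims follow from Lemma~\ref{lem:unf}.
\end{proof}

\begin{corollary}\label{cor:power}
For every $a\in(0,1]$ there are $\zeta>0$ and graphs $G$ with arbitrarily large $\chi$ such that
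\[
\Reg^{(2)}(G)\ge\chi^{\zeta}\sqrt{n\,\chi^{1-a}\vartheta^{a}}\,.
\]
For $a=1$ one can take $\zeta=1/145$. The order $n$ can be any odd multiple of $2\chi$.
\end{corollary}

\begin{proof}
Fix $k>1+8/a$ and let $q\to\infty$. By Theorem~\ref{thm:regret}, the ratio of $\Reg^{(2)}(G)$ to the square root is at least $q^{a(k-1)/4-2-o(1)}$, which is a positive power of $\chi$. For $a=1$ and $k=17$, it is $\chi^{2/289-o(1)}$.
\end{proof}

Two choices of the parameters show what this means for the reduction.

\paragraph{The binary field.} Let $q=2$. Both \eqref{eq:acn} and the regret bound $O(\sqrt{n\chi})$ of \citet{acn} are then tight up to absolute constants. This holds for every odd $T$, although $\vartheta/\chi\le\exp(-\Omega(\sqrt{\log\chi}))$.

Now take $T=1$, and data satisfying Assumption~\ref{ass} with $\phi_2=0$. By Corollary~\ref{cor:gen}, a finite class has generalization error at most
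\[
2^{-(1/4-o(1))\sqrt{\log_2n}}\,\sqrt{|\W|/\delta}\,,
\]
and every class obeys a PAC-Bayesian bound of order $(\KL(\Pn|P)+\log(2/\delta))/\sqrt{\log n}$. In contrast, the worst-case regret term in \eqref{eq:dec} stays above an absolute constant with only two hypotheses, for every $d\ge2$. A bound on $M_\Pi$ cannot offset it: independent fair signs satisfy the assumption, and for them $M_\Pi$ is a martingale of order at most $\sqrt n$. So no such strategy, analyzed through its worst-case regret, gives a vanishing bound for all posteriors.

\paragraph{Large fields.} Fix $k$, take $T=1$, and let $q\to\infty$. With $\phi_2=0$, finite classes generalize at rate $n^{-(k-1)/(4k^2)+o(1)}$, while the regret term is $\Omega(n^{-2/k^2})$. The reduction thus recovers at most a fraction $8/(k-1)$ of the available exponent, and this fraction can be made arbitrarily small.

\section{CONCLUSION}

We have measured how far the two tools of \citet{acn} can be moved from the chromatic number towards the Lov\'asz number. We close with what our results leave open.

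\paragraph{The tightness of the bounds.} Theorem~\ref{thm:conc} is sharp in the worst case over graphs with given parameters. It does not give the rate on each individual graph, and it concerns the expected deviation rather than the dependence on a small $\delta$. Our hard graphs are dense, so they do not exclude better bounds on sparse families.

\paragraph{Online learning on graphs.} Theorem~\ref{thm:regret} also applies to the cooperative model of \citet{cbcm}, with network $\Gamma$ and each agent activated $T$ times in any fixed order. For $q=2$, it shows that their clique-cover bound for adversarial activations is tight on networks whose independence and Lov\'asz numbers are much smaller than the clique-cover number. We have not optimized the exponent $1/145$. We do not know whether linear regret is possible when $\thd\le n^{1-\Omega(1)}$, nor whether any efficiently computable parameter approximates $\Reg^{(d)}(G)$ up to logarithmic factors.

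\newpage
\section*{Supplementary material}
\appendix
\section{Omitted proofs}\label{app}

Throughout, $J$ is the all-ones matrix and $\one$ is the all-ones vector. For $y\in[-1,1]$ and a string of signs $t$, we write $\beta_y(t)=\prod_i(1+yt_i)/2$. This is the probability of $t$ under independent signs of mean $y$.

\subsection{Proof of Proposition~\ref{prop:upper}}

We first build an averaging matrix that takes the place of a fractional partition.

\begin{lemma}\label{lem:B}
For every graph $\Gamma$ there is a symmetric matrix $B$, vanishing on pairs of distinct non-adjacent vertices, such that $0\preceq B\preceq I$, $B\one=\one$ and $\tr B\le\vartheta(\Gamma)$.
\end{lemma}

\begin{proof}
Write $\vartheta=\vartheta(\Gamma)$, and let $A$ attain the minimum in Lov\'asz's eigenvalue formula. The matrix $C=\vartheta I-A+J$ has the required zeros, has diagonal entries $\vartheta$, and satisfies $C\succeq J$.

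Let $\mathcal K$ be the set of symmetric matrices with the required zeros such that $0\preceq B\preceq\diag(B\one)$ and $\tr B\le\vartheta$. It is convex and compact, and we need some $B\in\mathcal K$ with $B\one=\one$. If there is none, separation gives a vector $y$ with $y^\top B\one<y^\top\one$ for all $B\in\mathcal K$. Since $0\in\mathcal K$, the set $S=\{v:y_v>0\}$ is non-empty.

Restrict all matrices to $S$, and let $\Lambda=\diag(y_v)_{v\in S}$. Let $\lambda$ be the largest eigenvalue of $\Lambda^{1/2}C\Lambda^{1/2}$. As $C\succeq J$, we have $\lambda\ge\sum_{v\in S}y_v\ge y^\top\one$. Multiplying a top eigenvector by $\Lambda^{1/2}$ and normalizing gives a unit vector $\xi$ with
\[
C\xi=\lambda\Lambda^{-1}\xi,\qquad\text{while}\qquad C\preceq\lambda\Lambda^{-1}\,.
\]
Set $B=\diag(\xi)\,C\diag(\xi)$, extended by zero outside $S$. Then $\tr B=\vartheta$ and $(B\one)_v=\lambda\xi_v^2/y_v$ on $S$, and the second relation gives $B\preceq\diag(B\one)$. Thus $B\in\mathcal K$ and $y^\top B\one=\lambda\ge y^\top\one$, a contradiction.
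\end{proof}

Apply the lemma to $\Gamma_d$. Put $Q=\E[X^\top BX]$ and $m_v=\E[X_v\mid\F_{v,d}]$. The variable $m_v$ is centered and lies in $[-1,\phi_d]$. Hence $\E[(1+m_v)(\phi_d-m_v)]\ge0$, that is, $\E m_v^2\le\phi_d$.

Since $(BX)_v-B_{vv}X_v$ is $\F_{v,d}$-measurable,
\[
Q=\sum_vB_{vv}\,\E[(X_v-m_v)X_v]+\E[m^\top BX]\le\frac{\thd}{4}+\sqrt{Q\,\E\|m\|^2}\,.
\]
Here we used $\E[(X_v-m_v)X_v]\le\E X_v^2\le1/4$, the Cauchy--Schwarz inequality, and $B\preceq I$. Solving for $\sqrt Q$ gives $\sqrt Q\le\sqrt{n\phi_d}+\sqrt{\thd}/2$.

Finally, $B\succeq0$ and $B\one=\one$ imply $B\succeq J/n$, so $Q\ge n\E\bX^2$. Under the two-sided condition, use $\E m_v^2\le\phi_d^2$ instead.\qed

\subsection{Proof of Proposition~\ref{prop:blocks}}

\paragraph{One block.} Let
\[
p=2^{1-s}\binom{s-1}{(s-1)/2},\qquad r=18p^2\,.
\]
The usual estimates give $(2s)^{-1/2}\le p\le s^{-1/2}<1/300$, so $r\le0.06p$.

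Define two laws $\mu_+$ and $\mu_-$ for $Y\in\{\pm1\}^s$. Draw $W$ uniformly among the strings with positive, respectively negative, majority. Then overwrite each coordinate by $-1$, independently with probability $r$. Call $i$ \emph{pivotal} if the other coordinates of $W$ sum to zero, which has probability $p$. Given those coordinates, $W_i$ equals the majority if $i$ is pivotal, and is a fair sign otherwise.

Under $\mu_+$, give coordinate $i$ a \emph{type} $\tau_i$. It is $-1$ if $i$ is overwritten, $+1$ if $i$ is pivotal and not overwritten, and $0$ otherwise. The law $\nu$ of $\tau_i$ gives mass $\nu_+=(1-r)p$ to $+1$ and mass $r$ to $-1$.

Let $\sigma$ be a pattern on the other $s-1$ coordinates. Write $\mu_\pm(\sigma)$ for its probability, and $\rho(\sigma)$ for the probability of obtaining it by overwriting a uniform string of sum zero. Writing $\E[Y;H]$ for the expectation of $Y$ on the event $H$, we have
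\begin{align}
\E_{\mu_+}[Y_i;\,Y_{-i}=\sigma,\ \tau_i=\tau]&=
\begin{cases}\nu_+\rho(\sigma),&\tau=1,\\0,&\tau=0,\\-r\mu_+(\sigma),&\tau=-1,\end{cases}\label{eq:plus}\\
\E_{\mu_-}[Y_i;\,Y_{-i}=\sigma]&=-\nu_+\rho(\sigma)-r\mu_-(\sigma)\,.\label{eq:minus}
\end{align}
In particular, $\E_{\mu_+}[Y_i\mid\tau_i]=\tau_i$, and under $\mu_-$ each sign has mean $y:=-\nu_+-r$. Also $\mu_+(\sigma)+\mu_-(\sigma)=2\beta_{-r}(\sigma)>0$.

\paragraph{A kernel on types.} Let $x\in[0,r/2]$ and draw $\tau\sim\nu$. Mark it always if $\tau=-1$, with probability $x/\nu_+$ if $\tau=1$, and never if $\tau=0$. Let $\tau'$ be a conditionally independent copy of $\tau$ given whether it is marked. Then
\[
\E[\tau';\,\tau=1]=x\,\frac{x-r}{x+r}+\frac{(\nu_+-x)^2}{1-r-x}\,.
\]
This is positive at $x=0$. At $x=r/2$ it is at most $-r/6+p^2/(1-3r/2)\le-1.9p^2$. Since $-1.1p^2\le\nu_+y<0$, we can fix $x\in(0,r/2)$ such that
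\begin{equation}\label{eq:illusion}
\E[\tau'\mid\tau=1]=y,\qquad\E[\tau'\mid\tau=-1]=y':=\frac{x-r}{x+r}\in(-1,0)\,.
\end{equation}
The first identity is the illusion: a vertex of positive type will see signs with exactly the mean they have under $\mu_-$.

Let $K$ be the density of $(\tau,\tau')$ with respect to $\nu\otimes\nu$. Let $L$ be the density, with respect to $\nu$, of the conditional law of $\tau$ given the mark. Since $\E L(a)=1$, we have $K(a,b)-1=\E[(L(a)-1)(L(b)-1)]$, so $K-1$ is a positive semidefinite kernel. For vectors of $m$ types, set $K_m(a,b)=\prod_{j\le m}K(a_j,b_j)$. Expanding the product and using the Schur product theorem shows that $K_m-1$ is positive semidefinite too.

\paragraph{The graph and the process.} Fix $D\ge1$ with $32D^{-1/4}\le\eta$. We will choose $m$ large, and then $M$ large. Take $n_1=Ms$ vertices, split into $M$ blocks of size $s$. Independently for each block and each \emph{layer} $j\in[m]$, draw signs and types from $\mu_+$. This gives each vertex a label $(\tau_{v,j},Y_{v,j})_{j\le m}$.

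Make each block a clique. Given the labels, join vertices $u,v$ in different blocks independently with probability $DK_m(\tau_u,\tau_v)/n_1$, which is at most one for large $M$. We call these edges \emph{external}.

For a fixed realization of the labels and edges, define a process $Y$ by tossing a fair coin. On heads, pick a uniform layer $j$ and set $Y_v=Y_{v,j}$ for all $v$. On tails, draw the blocks afresh and independently from $\mu_-$.

Call a vertex $v$ \emph{good} if the following hold.
\begin{itemize}
\item[(i)] Its external neighbors lie in distinct blocks.
\item[(ii)] $\frac1m\sum_jY_{v,j}\ge\nu_+-2r$.
\item[(iii)] For every pattern $\sigma$ on the rest of its block and every pattern $t$ on its external neighbors,
\[
\frac1m\sum_jY_{v,j}\,\one\{\text{layer $j$ shows }(\sigma,t)\}\le\big(\nu_+\rho(\sigma)+r\mu_-(\sigma)\big)\beta_y(t)\,.
\]
\end{itemize}
The left side of (iii) is the expectation of $Y_v$ on the view $(\sigma,t)$ given heads. By (i) and \eqref{eq:minus}, the right side is minus the same expectation given tails. Hence $\E[Y_v\mid Y_{N(v)}]\le0$ at every good vertex.

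\paragraph{Most vertices are good.} Fix $m$ and $v$, and condition on the labels in the block of $v$. The other blocks, together with their edges to $v$, are independent. The kernel $K_m$ is bounded and $\int K_m(\tau_v,\cdot)\,d\nu^{\otimes m}=1$. So each block contains exactly one neighbor of $v$ with probability $D/M+O(M^{-2})$, and more than one with probability $O(M^{-2})$. The label of a unique neighbor has density $K_m(\tau_v,\cdot)+O(1/M)$ with respect to the unconditional law of a label.

As $M\to\infty$, the labeled neighborhood of $v$ therefore converges in total variation to the following model. There are $\mathrm{Poisson}(D)$ external neighbors, in distinct blocks. Given their number, the layers are i.i.d. In layer $j$, given the block of $v$, the neighbors have independent types with law $K(\tau_{v,j},\cdot)\nu$. Their signs are thus independent with mean $\E[\tau'\mid\tau=\tau_{v,j}]$.

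In this model, fix the number of neighbors. By \eqref{eq:plus} and \eqref{eq:illusion}, the left side of (iii) is an average of $m$ bounded i.i.d.\ variables with mean
\[
\nu_+\rho(\sigma)\beta_y(t)-r\mu_+(\sigma)\beta_{y'}(t)\,.
\]
This is smaller than the right side by $r\mu_+(\sigma)\beta_{y'}(t)+r\mu_-(\sigma)\beta_y(t)>0$. Likewise, the average in (ii) has mean $\nu_+-r>\nu_+-2r$. There are finitely many patterns, so by the law of large numbers $v$ is good with probability tending to one as $m\to\infty$. By dominated convergence, the same holds with a Poisson number of neighbors.

Fix $m$ so that this probability exceeds $0.9$. For all large $M$, each vertex of the actual graph is then good with probability at least $7/8$. By Markov's inequality, at least half of the vertices are good with probability at least $3/4$.

\paragraph{The Lov\'asz number.} Let $A$ be the adjacency matrix of the external edges, and set $\bar A_{uv}=DK_m(\tau_u,\tau_v)/n_1$ for all $u,v$. Then $\bar A\succeq(D/n_1)J$. As $M\to\infty$, the entries of $\bar A$ within blocks sum to $O(1)$. By the law of large numbers over blocks, $\sum_{u,v}\bar A_{uv}\le2Dn_1$ with probability tending to one. Condition on labels for which this holds.

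For sign vectors $\xi,\xi'$, the part of $\xi^\top(A-\bar A)\xi'$ between distinct blocks is a sum of independent centered terms. They are bounded by $2$ and have total variance at most $4Dn_1$. By Bernstein's inequality, the sum exceeds $5n_1\sqrt D$ with probability at most
\[
\exp\bigg(-\frac{25n_1^2D}{8Dn_1+\frac{20}3n_1\sqrt D}\bigg)\le e^{-1.7n_1}\,.
\]
A union bound over the $4^{n_1}$ pairs shows that, with probability tending to one, $\xi^\top(A-\bar A)\xi'\le6n_1\sqrt D$ for all of them.

Grothendieck's inequality (see \citealp{guedon}) states the following. If $\xi^\top H\xi'\le h$ for all sign vectors, then $|\sum_{u,v}H_{uv}\langle z_u,z_v\rangle|\le2h$ for all vectors $z_v$ of norm at most one. If such vectors are also orthogonal along the edges, we obtain
\[
\frac D{n_1}\Big\|\sum_vz_v\Big\|^2\le\sum_{u,v}(\bar A-A)_{uv}\langle z_u,z_v\rangle\le12n_1\sqrt D\,,
\]
and so $\|\sum_vz_v\|\le4n_1D^{-1/4}$.

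Now take vectors as in Definition~\ref{def:theta}, and let $\alpha=D^{1/8}/(2\sqrt{n_1})$. By rescaling, those of norm at most $\alpha$ have a sum of norm at most $4\alpha n_1D^{-1/4}=2\sqrt{n_1}D^{-1/8}$. The norms of the others add up to at most $1/\alpha=2\sqrt{n_1}D^{-1/8}$. The Lov\'asz number is therefore at most $16n_1D^{-1/4}$.

\paragraph{Removing bad vertices and equalizing the means.} Fix a realization in which this bound holds and at least half of the vertices are good. Let $\Gamma$ be the subgraph induced by the $n\ge n_1/2$ good vertices. Then $\vartheta(\Gamma)\le\eta n$, and the blocks partition $\Gamma$ into at most $M\le2n/s$ cliques. By the tower property, the restriction of $Y$ is unfavorable on $\Gamma$. By (ii),
\[
0\ge\E Y_v\ge\tfrac12(\nu_+-2r+y)\ge-2r\,.
\]
Overwrite each $Y_v$ by $-1$, independently with probability $(\E Y_v+2r)/(1+\E Y_v)\le2r$. All the means become $-2r\ge-36/s$. The process stays unfavorable, because each sign can only decrease and each new view is a function of the old view and independent coins.

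Given heads, each sign now has mean at least $\nu_+-6r\ge p-7r\ge0.58p$. Hence $\E\bY_+\ge0.29p\ge1/(5\sqrt s)$.\qed

\subsection{Proof of Proposition~\ref{prop:short}}

\paragraph{The graph.} Let $V=\Fq^{k\times k}$ and $D=(q^k-1)/(q-1)\ge q^{k-1}$. Let $b_1,\dots,b_D$ be non-zero representatives of the one-dimensional subspaces of $\Fq^k$. Given a permutation $\sigma$ of $[D]$ and non-zero scalars $\alpha_1,\dots,\alpha_D$, set
\[
e_i=\alpha_i\,b_{\sigma(i)}b_i^\top\,.
\]
Let $\Gamma$ join each $v$ to $v+e_1,\dots,v+e_D$. As the characteristic is two, $\Gamma$ is undirected and the edges $\{v,v+e_1\}$ form a perfect matching.

For $i\ne j$, both $\{b_i,b_j\}$ and $\{b_{\sigma(i)},b_{\sigma(j)}\}$ are linearly independent. Therefore
\begin{equation}\label{eq:rank}
\rank(e_i)=1,\qquad\rank(e_i-e_j)=2\,.
\end{equation}
In particular, $\Gamma$ is $D$-regular and triangle-free.

\paragraph{The Lov\'asz number.} Let $\psi:\Fq\to\{\pm1\}$ be a non-trivial additive character. The eigenvalues of the adjacency matrix $A$ are
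\[
\lambda_H=\sum_{i=1}^D\psi\big(\alpha_i\,b_{\sigma(i)}^\top Hb_i\big),\qquad H\in\Fq^{k\times k}\,.
\]
Choose $\sigma$ and the $\alpha_i$ uniformly and independently. Then $\alpha_ib_{\sigma(i)}$ is a uniform non-zero vector. The $i$-th summand has mean $1$ if $Hb_i=0$, and mean $-1/(q^k-1)$ otherwise. Hence $\E\lambda_H\ge-1$.

Reveal the pairs $(\sigma(i),\alpha_i)$ one at a time. The completions of any two possible values of the next pair can be coupled by a transposition so that at most two summands differ. Each increment of the Doob martingale thus lies in a conditional interval of length $4$. By the Azuma--Hoeffding inequality,
\[
\Pp\big(\lambda_H<-1-3\sqrt{D\log n_0}\big)\le\exp\Big(-\frac{9D\log n_0}{8D}\Big)<\frac1{n_0}\,.
\]
We can therefore fix $\sigma$ and the $\alpha_i$ so that every eigenvalue is at least $-\lambda$, where $\lambda=4\sqrt{D\log n_0}$.

Since $A\one=D\one$, this gives $A+\lambda I\succeq(D/n_0)J$. Pairing both sides with the Gram matrix of vectors as in Definition~\ref{def:theta} yields $\vartheta(\Gamma)\le n_0\lambda/D$, which is the claimed bound.

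\paragraph{A Gaussian field with independent neighbors.} Let $\xi_{a,b}$, for $a,b\in\Fq^k$, be independent standard Gaussians. Set
\[
g_v=q^{-k/2}\sum_{a\in\Fq^k}\xi_{a,va}\,.
\]
Then $\E[g_ug_v]=q^{-k}|\ker(u-v)|=\theta^{\rank(u-v)}$, where $\theta=1/q$. By \eqref{eq:rank}, the $D$ variables $g_{v+e_i}-\theta g_v$ have variance $1-\theta^2$, and are uncorrelated with each other and with $g_v$. So, given $g_v$, the values at the neighbors of $v$ are \emph{exactly} i.i.d., with law $\mathcal N(\theta g_v,1-\theta^2)$.

\paragraph{The illusion.} Let $\gamma$ be the standard Gaussian measure. Put $I_+=[4,5]$, $I_-=[6,7]$ and $\omega=\gamma(I_-)$, and define
\[
f=\Big(1+\frac\theta2\Big)\frac{\omega}{\gamma(I_+)}\,\one_{I_+}-\one_{I_-}\,.
\]
Since $\omega\le e^{-10}\gamma(I_+)$, we have $|f|\le1$. The mean of $f$ is positive: $\int f\,d\gamma=\theta\omega/2$.

Let $h(x)$ be the mean of $f$ under $\mathcal N(\theta x,1-\theta^2)$. Thus $h(x)=\int K(x,y)f(y)\,\gamma(dy)$, where
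\[
K(x,y)=\frac1{\sqrt{1-\theta^2}}\exp\bigg(\frac{2\theta xy-\theta^2(x^2+y^2)}{2(1-\theta^2)}\bigg)\,.
\]
Let $x,y\in I_+$ and $y'\in I_-$. As $\theta\le1/2$, we have $K(x,y)\ge1$ and
\[
\log\frac{K(x,y')}{K(x,y)}=\frac{\theta(y'-y)\big(2x-\theta(y+y')\big)}{2(1-\theta^2)}\ge\theta\,.
\]
Let $\bar K(x)\ge1$ be the $\gamma$-average of $K(x,\cdot)$ over $I_+$. The average over $I_-$ is then at least $(1+\theta)\bar K(x)$, so
\begin{equation}\label{eq:neg}
h(x)\le\omega\bar K(x)\Big(1+\frac\theta2-(1+\theta)\Big)\le-\frac{\theta\omega}2\qquad\text{for all }x\in I_+\,.
\end{equation}
Every vertex at which $f$ is positive thus sees a negative mean.

\paragraph{The process.} Set $\kappa=\int_{I_+}f/|h|\,d\gamma$. By \eqref{eq:neg}, $1+\kappa\le2q+2\le3q$. Define $Y$ as a mixture of two cases.
\begin{itemize}
\item With probability $1/(1+\kappa)$, draw the field $g$, and then independent signs $Y_v$ with means $f(g_v)$.
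\item Otherwise, draw $x\in I_+$ with $\gamma$-density $f/(\kappa|h|)$, and then independent signs, all with mean $h(x)$.
\end{itemize}
The coordinates of $Y$ have a common mean.

In the first case, given $g_v=x$, the sign $Y_v$ and the signs at the neighbors of $v$ are independent, with means $f(x)$ and $h(x)$ respectively. For every pattern $t$ on $N(v)$, we therefore have
\begin{align*}
(1+\kappa)\,\E[Y_v;\,Y_{N(v)}=t]
&=\int f(x)\,\beta_{h(x)}(t)\,\gamma(dx)+\int_{I_+}\frac{f(x)}{|h(x)|}\,h(x)\,\beta_{h(x)}(t)\,\gamma(dx)\\
&=-\int_{I_-}\beta_{h(x)}(t)\,\gamma(dx)\ \le\ 0\,.
\end{align*}
So $Y$ is unfavorable. Keeping only the first case,
\[
\E\bY_+\ge\frac1{1+\kappa}\int f\,d\gamma\ge\frac{\omega}{6q^2}\,,
\]
which proves the proposition with $c_0=\gamma([6,7])/6$.\qed

\end{document}
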